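\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,setspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Pa}{\mathcal P}

\begin{document}
\onehalfspacing
\title{On Non-Linear One-Sided Representations for the Generalised Dynamic Factor Model: I.I.D.\ Shock Vectors with Dependent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
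\maketitle

\begin{abstract}
We study which linear functions of the common shocks of a Generalised Dynamic Factor Model are measurable functions of current and past observations. The shock vectors are i.i.d.\ with unit covariance and an otherwise arbitrary joint law. The filters are causal and square summable, with bounded average variance and pervasive impact. The law of the shocks determines a subspace $V$, formed by the directions along which its conditional differential entropy is finite. We show that the part of the shocks orthogonal to $V$ is always recoverable, wherever the zeros of the filters lie. If the idiosyncratic component is independent of the shocks and contains Gaussian white noise, we obtain a necessary and sufficient condition in terms of $V$ and the filters alone. For a stable VARMA system whose impact matrix has full column rank, the shocks are recoverable if and only if the transfer function restricted to $V$ has no zero inside the unit circle.
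\end{abstract}

\section{Introduction}

A variable can be one-sided in the data in two senses: a) it is a limit of \emph{linear combinations} of current and past observations, or b) it is a \emph{measurable function} of them. The theory of the Generalised Dynamic Factor Model (GDFM) of \citet{fhlr} and \citet{fl} has been developed for the first sense. In particular, \citet{gersing} proves that the innovations of a purely non-deterministic common component are linearly one-sided when its transfer function can be arranged in blocks that are uniformly strictly minimum phase.

Whether an observer of the panel knows today's shock is a question about the second sense. We call a variable \emph{recoverable} at time $t$ if it is a measurable function of the observations up to $t$. For linear functions of a Gaussian process the two senses agree. Otherwise the answer depends on the law of the shocks, and second moments cannot provide it.

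This paper gives the answer for shock vectors that are independent and identically distributed over time. The components of a shock vector may depend on each other in any way. They may share a volatility factor, satisfy a constraint with positive probability, or be different non-linear functions of one underlying disturbance. The filters need not be rational and their zeros are unrestricted. We do require that the shocks are pervasive on impact and that the common variances are bounded on average. For the necessity part we also require independent Gaussian measurement error.

The result bears on non-fundamentalness \citep{hs,lr}, which is one of the main reasons for using factor models in structural analysis. The known remedy is to add rows to the transfer function, because tall transfer functions generically have no zeros \citep{ad}. We find that the law of the shocks can have the same effect by removing columns. Which columns are removed is a property of the joint law. Each linear combination of the shocks may have a density with finite entropy while all columns are removed. The joint law may also be singular while some columns remain.

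Section \ref{sec:idea} describes the result, the proof and earlier work. Section \ref{sec:setup} contains the assumptions. Section \ref{sec:smooth} introduces smooth directions and silent paths, with examples. In Section \ref{sec:main} we first treat a scalar filter acting on a shock vector (Theorem \ref{thm:scalar}), then prove the criterion for the GDFM (Theorem \ref{thm:main}), and then derive its consequences. Section \ref{sec:concl} concludes.

\subsection{The Main Result and Idea of the Proof}\label{sec:idea}

Consider the panel
\begin{align}
y_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=k_i(L)\varepsilon_t=\sum_{l=0}^\infty K_i(l)\varepsilon_{t-l},\qquad i\in\mathbb N,\ t\in\mathbb Z, \label{eq:model}
\end{align}
with i.i.d.\ shocks $\varepsilon_t\in\R^q$. A direction $v$ is \emph{smooth} if the coordinate of $\varepsilon_t$ along $v$, given all orthogonal coordinates, has finite differential entropy. The smooth directions, together with zero, form a subspace $V$. A deterministic square summable sequence $(\delta_s)_{s\le0}$ in $\R^q$ is a \emph{silent path} if its effect on the whole infinite panel is square summable:
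\begin{align}
\sum_{i=1}^\infty\sum_{s\le 0}|k_i(L)\delta_s|^2<\infty. \label{eq:silent}
\end{align}
Under Assumptions A\ref{A:model}--A\ref{A:floor} below we show, for square summable $(a_s)$, that
\begin{align}
\sum_{s\le0}a_s'\varepsilon_s\ \text{is recoverable at time }0
\iff \sum_{s\le0}a_s'\delta_s=0\ \text{for all silent paths in }V. \label{eq:crit}
\end{align}
Linear one-sidedness is the same condition with $\R^q$ in place of $V$.

The main step is to show that the part of $\varepsilon_t$ orthogonal to $V$ is always recoverable. Cross-sectional averaging and Cramer's rule reduce this to observing $b(L)\varepsilon_t$ for a scalar filter with $b(0)=1$. Suppose that recovery fails. We give the observer noisy measurements of the past shocks and ask how much they tell about the next observation. This amount of information stays bounded however precise the measurements are. We show that it controls the entropy which the law of the shocks loses from coarse to fine scales. The total loss is then finite, which produces a smooth direction.

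With dependent components the observer's uncertainty can shrink at very different speeds in different directions. The measurement noise therefore has to be shaped like the uncertainty it leaves, and we construct such shapes by a monotone recursion. Moreover, one direction can stall while another passes through arbitrarily many scales. The errors made at the individual scales must then be summed by a telescoping argument.

Earlier results on one-sidedness of the GDFM are linear. They assume generic rational filters \citep{fhlz15,fhlz17} or minimum phase blocks \citep{gersing}. Non-Gaussianity has been used to \emph{identify} non-fundamental filters \citep{gmr,funovits}, which is different from recovering the realised shocks in real time. Non-linear prediction of scalar moving averages is studied by \citet{kanter}, \citet{ssw}, \citet{rosenblatt} and \citet{bh}. \citet{gk} observe that on countable alphabets a filter can preserve information without being minimum phase.

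Our necessity proof rests on Shannon's formula for the entropy rate of a filtered process, which also underlies the bounds of Kanter and of Shepp et al.; see \citet{dmo} for the care it requires. The sufficiency proof borrows three general ideas: conservation of directed information \citep{massey}, the multiscale study of entropy under convolution \citep{hochman}, and Gaussian observations adapted to a posterior covariance \citep{eldan}.

\section{General Setup}\label{sec:setup}

\subsection{Notation}
For a process $(x_t)$ of finite or infinite dimension, $\HH_t(x)$ is the closed real linear span of its coordinates up to time $t$, $\HH(x)$ is the span over all dates, and $\F_t(x)$ is the $\sigma$-field generated up to time $t$. All $\sigma$-fields are completed. The symbol $\vee$ denotes the join of $\sigma$-fields or the closed sum of subspaces. We write $\Var$ for a covariance matrix, $\preceq$ for the positive semidefinite order and $\mu_j(A)$ for the $j$-th largest eigenvalue of $A$.

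For a subspace $E\subset\R^q$, let $\varepsilon_t^E$ be the orthogonal projection of $\varepsilon_t$ onto $E$. Where convenient we identify $E$ with $\R^{\dim E}$ through an orthonormal basis. Conditional differential entropy is written $h(\cdot\mid\cdot)\in[-\infty,\infty)$; a law without a density has entropy $-\infty$. Conditional mutual information is written $I(\cdot\,;\cdot\mid\cdot)$. The standard facts (E1)--(E5) that we use are listed in the appendix.

\subsection{The Generalised Dynamic Factor Model}

\begin{assumption}[Serially Independent Shocks]\label{A:model}
In \eqref{eq:model}, $(\varepsilon_t)$ is i.i.d.\ with mean zero and covariance $I_q$. The $K_i(l)$ are real $1\times q$ vectors with $\sum_l|K_i(l)|^2<\infty$. The double sequence $(\xi_{it})$ is zero-mean, weakly stationary and orthogonal to $(\varepsilon_t)$ at all leads and lags. The spectral densities of $(\xi_{1t},\dots,\xi_{nt})'$ exist and are essentially bounded in operator norm, uniformly in $n$.
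\end{assumption}

The last condition gives a constant $c_\xi$ such that, for finitely supported weights,
\begin{align}
\E\Big(\sum_{i,s}c_{is}\xi_{is}\Big)^2\le c_\xi\sum_{i,s}c_{is}^2. \label{eq:idio}
\end{align}

\begin{assumption}[Pervasive Impact]\label{A:impact}
With $Q_n=\sum_{i\le n}K_i(0)'K_i(0)$,
\[
\limsup_{n\to\infty}n^{-1}\mu_q(Q_n)>0\qquad\text{and}\qquad \sup_n n^{-1}\sum_{i\le n}\E\chi_{it}^2<\infty.
\]
\end{assumption}

This is the only form of pervasiveness we use. We do not assume that $\varepsilon_t$ is the innovation of $(\chi_{it})$. The next assumption is needed only for necessity.

\begin{assumption}[Gaussian Measurement Error]\label{A:floor}
We have $\xi_{it}=e_{it}+\xi^*_{it}$, where the $e_{it}$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, and the three families $(\varepsilon_t)$, $(e_{it})$, $(\xi^*_{it})$ are independent.
\end{assumption}

\section{Smooth Directions and Silent Paths}\label{sec:smooth}

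\begin{definition}[Smooth Subspace]
A subspace $E\subset\R^q$ is smooth if $E=\{0\}$ or $h(\varepsilon_0^E\mid\varepsilon_0^{E^\perp})>-\infty$.
\end{definition}

\begin{lemma}\label{lem:V}
There is a subspace $V$ such that $E$ is smooth if and only if $E\subset V$. The law of $\varepsilon_0^{V^\perp}$ on $V^\perp$ has no non-zero smooth subspace.
\end{lemma}

\begin{proof}
Let $Z$ be a centred Gaussian vector with support $E$, independent of $\varepsilon_0$. Then
\[
I(Z;\varepsilon_0+Z)=h(\varepsilon_0^E+Z\mid\varepsilon_0^{E^\perp})-h(\varepsilon_0^E\mid\varepsilon_0^{E^\perp}),
\]
and the first entropy is finite. So $E$ is smooth exactly when $I(Z;\varepsilon_0+Z)<\infty$. For independent $Z_1,Z_2$ of this kind, with supports $E_1,E_2$, the chain rule gives
\[
I(Z_1+Z_2;\varepsilon_0+Z_1+Z_2)=I(Z_1;\varepsilon_0+Z_1)+I(Z_2;\varepsilon_0+Z_1+Z_2).
\]
The last term lies between $0$ and $I(Z_2;\varepsilon_0+Z_2)$. By symmetry, $E_1+E_2$ is smooth if and only if both summands are. Take for $V$ a smooth subspace of maximal dimension. If $E\subset V^\perp$ is smooth for $\varepsilon_0^{V^\perp}$, the chain rule shows that $V+E$ is smooth for $\varepsilon_0$. Hence $E=\{0\}$.
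\end{proof}

Note that $v\notin V$ whenever $\varepsilon_0$ falls with positive probability in a Borel set that meets every line parallel to $v$ in a set of length zero. Some examples follow.
\begin{itemize}
\item If $\varepsilon_0$ has a bounded density, then $V=\R^q$. This covers the multivariate $t$ law, whose components share a volatility factor.
\item If a linear constraint $c'\varepsilon_0=c_0$ holds with positive probability, then $V\subset c^\perp$. If $q\ge2$ and $\varepsilon_0$ lies on a given sphere with positive probability, then $V=\{0\}$.
\item Let $u_t$ be standard normal and let the responses to $u_t$ have a linear and a quadratic term, so that
\begin{align}
\varepsilon_t=\big(u_t,\ (u_t^2-1)/\sqrt2\big)'. \label{eq:parabola}
\end{align}
Every non-zero linear combination of these shocks has finite entropy. Yet $V=\{0\}$, because a line meets a parabola in at most two points. The same argument applies to any strictly convex function in place of the square.
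\item With a second, independent standard normal variable $u_t^*$, let
\begin{align}
\varepsilon_t=\big(u_t,\ (u_t^2-1)/\sqrt2,\ u_tu_t^*\big)'. \label{eq:cyl}
\end{align}
The joint law is singular, and $V$ is the third coordinate axis.
\end{itemize}

Silent paths, defined by \eqref{eq:silent}, describe what linear averaging cannot reach. Consider a vector version of the case excluded by \citet{gersing}:
\begin{align}
\chi_t=\begin{pmatrix}I_q\\ (1-3L)I_q\\ (1-3L)I_q\\ \vdots\end{pmatrix}\varepsilon_t,\qquad \xi_{it}\ \text{i.i.d.\ }N(0,1)\text{ and independent of }(\varepsilon_t). \label{eq:example}
\end{align}
Here A\ref{A:model}--A\ref{A:floor} hold and $\varepsilon_t$ is the innovation of the common component. The silent paths are $\delta_s=3^sv$ with $v\in\R^q$.

\begin{lemma}\label{lem:dual}
Let $(a_s)_{s\le0}$ be square summable with values in a subspace $E$. The following are equivalent:
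\begin{itemize}
\item[(a)] $\sum_sa_s'\delta_s=0$ for every silent path with values in $E$;
\item[(b)] there are finitely supported weights $c^{m}=(c^m_{is}:i\in\mathbb N,s\le0)$ with $\sum(c_{is}^m)^2\to0$ and $\sum c^m_{is}k_i(L)\varepsilon_s^E\to\sum a_s'\varepsilon_s$ in mean square.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Tc\in\ell^2(E)$ be the coefficient sequence of $\sum c_{is}k_i(L)\varepsilon_s^E$. Then $\langle Tc,\delta\rangle=\sum c_{is}k_i(L)\delta_s$. Statement (b) says that $(a,0)$ is in the closure of the space of pairs $(Tc,c)$. A square summable pair $(\delta,\gamma)$ is orthogonal to that space exactly when $\gamma_{is}=-k_i(L)\delta_s$ for all $i$ and $s\le0$. Such a $\gamma$ exists exactly when $\delta$ is silent.
\end{proof}

We call a causal square filter \emph{all-pass} if its transfer function is unitary almost everywhere on the unit circle.

\begin{lemma}\label{lem:wn}
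Suppose A\ref{A:model} and A\ref{A:impact}. Let $(\mathbb M_t)$ be an increasing family of closed subspaces, obtained from each other by time shifts, with $\HH_t(y)\cap\HH(\varepsilon)\subset\mathbb M_t\subset\HH_t(\varepsilon)$. Then $\mathbb M_t=\HH_t(w)$, where $w_t=\Theta(L)\varepsilon_t$ for an all-pass filter with $\det\Theta(0)\ne0$. This applies in particular to $\mathbb M_t=\HH_t(y)\cap\HH(\varepsilon)$.
\end{lemma}

\begin{proof}
Along a subsequence with $\mu_q(Q_n)\ge cn$, consider $Q_n^{-1}\sum_{i\le n}K_i(0)'y_{i0}$. Its weight matrix has squared operator norm at most $1/(cn)$. Its idiosyncratic part therefore tends to zero. Its common part is bounded in mean square and has coefficient $I_q$ on $\varepsilon_0$. A weak limit point $x$ has coordinates in $\HH_0(y)\cap\HH(\varepsilon)$ and satisfies $\E[x\varepsilon_0']=I_q$.

Since $\bigcap_t\mathbb M_t=\{0\}$, we have $\mathbb M_t=\bigoplus_{s\le t}(\mathbb M_s\ominus\mathbb M_{s-1})$. A finite orthonormal system in $\mathbb M_0\ominus\mathbb M_{-1}$ generates a white noise $\Theta(L)\varepsilon_t$ with $\Theta\Theta^*=I$ almost everywhere, so it has at most $q$ elements. Let $w_0$ be an orthonormal basis and write $x=\sum_{l\ge0}c_lw_{-l}$. Then $I_q=c_0\Theta(0)$, so $\Theta$ has $q$ rows and $\Theta(0)$ is invertible. For the last claim, note that future shocks are orthogonal to $\HH_t(y)$.
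\end{proof}

\section{Non-Linear One-Sidedness of the Common Shocks}\label{sec:main}

\subsection{A Scalar Filter Acting on a Shock Vector}

\begin{theorem}\label{thm:scalar}
Let $(\varepsilon_t)$ be i.i.d.\ in $\R^q$ with mean zero, covariance $I_q$ and $V=\{0\}$. Let $b(z)=1+\sum_{l\ge1}b_lz^l$ have real coefficients with $\beta^2:=\sum_{l\ge1}b_l^2<\infty$, and put $x_t=b(L)\varepsilon_t$. Then $\varepsilon_t$ is $\F_t(x)$-measurable.
\end{theorem}

The proof occupies this subsection. Suppose the conclusion is false, so that $\beta>0$. Choose a subspace $E$ of \emph{minimal} dimension $d$ such that $\varepsilon_0$ is not measurable with respect to $\F_0(x)\vee\F_0(\varepsilon^{E^\perp})$. The space $\R^q$ has this property and $\{0\}$ does not, so $d\ge1$. Put
\[
u_t=\varepsilon_t^E\in\R^d,\qquad \zeta_t=\varepsilon_t^{E^\perp},\qquad R_t=\sum_{l\ge1}b_lu_{t-l},\qquad o_t=(u_t+R_t,\zeta_t),
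\]
and $\Ob_t=\F_t(o)=\F_t(x)\vee\F_t(\zeta)$. Then $u_0$ is not $\Ob_0$-measurable. By minimality,
\begin{align}
u_t\ \text{is measurable with respect to}\ \Ob_t\vee\F_t(c'u)\quad\text{for every }c\in\R^d\setminus\{0\}. \label{eq:min}
\end{align}
We shall prove that $h(u_0\mid\zeta_0)>-\infty$, which contradicts $V=\{0\}$.

For a positive definite $d\times d$ matrix $C$, let $Y^C_t=u_t+n_t$, where $(n_t)$ is i.i.d.\ $N(0,C)$ and independent of the shocks. Define
\[
M(C)=\Var\big[R_0-\E(R_0\mid\Ob_{-1}\vee\F_{-1}(Y^C))\big],\qquad
\Phi(C)=I\big(\F_{-1}(Y^C);o_0\mid\Ob_{-1}\big).
\]
A larger $C$ is obtained by adding independent noise. Hence $M$ is increasing and $\Phi$ is decreasing in the order $\preceq$. We do not need either to be continuous.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] $M(C)\preceq\beta^2C$.
\item[(ii)] $2\Phi(C)\le\tr(C^{-1}M(C))\le d\beta^2$.
\item[(iii)] $\phi:=\Phi(I_d)>0$.
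\item[(iv)] For each $\alpha>0$ there is $c(\alpha)>0$ such that $\tr M(C)\ge\alpha$ implies $C\succeq c(\alpha)I_d$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The estimator $\sum_{l\ge1}b_lY^C_{-l}$ of $R_0$ has error covariance $\beta^2C$.

(ii) Write $Y_{1:N}=(Y_1^C,\dots,Y_N^C)$. The numbers $H_N=h(Y_{1:N}\mid\Ob_N)-Nh(n_0)$ are finite and non-negative. By the chain rule,
\[
H_{N+1}-H_N=\big[h(Y^C_{N+1}\mid\Ob_{N+1},Y_{1:N})-h(n_0)\big]-I(Y_{1:N};o_{N+1}\mid\Ob_N).
\]
By stationarity and (E2), the mutual information increases to $\Phi(C)$. Let $M_N$ be the error covariance of $\E(R_{N+1}\mid\Ob_N,Y_{1:N})$. Martingale convergence gives $M_N\to M(C)$. Given $o_{N+1}$, the variable $Y^C_{N+1}$ is a known translate of $n_{N+1}-R_{N+1}$. So the bracket is at most $\frac12\log\det(I+C^{-1}M_N)\le\frac12\tr(C^{-1}M_N)$. If the first inequality in (ii) failed, $H_N$ would tend to $-\infty$. The second follows from (i).

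(iii) Take $C=I_d$ and suppose $\Phi(C)=0$. Then $\F_{-1}(Y^C)$ does not change the conditional mean of $u_0+R_0$ given $\Ob_{-1}$. As $u_0$ is independent of the past, it does not change that of $R_0$ either. So $U=R_0-\E(R_0\mid\Ob_{-1})$ is orthogonal to $\sum b_lY^C_{-l}=R_0+\sum b_ln_{-l}$. This gives $\E|U|^2=0$. Then $u_0$ is $\Ob_0$-measurable, a contradiction.

(iv) Otherwise there are $C_m$ with $\tr M(C_m)\ge\alpha$ and unit vectors $c_m\to c$ with $c_m'C_mc_m\to0$. Then $c_m'Y_t^{C_m}\to c'u_t$ in mean square. By \eqref{eq:min}, some bounded continuous function of finitely many $o_t$ and $c'u_t$, $t<0$, approximates $R_0$ with mean squared error below $\alpha/2$. Substituting $c_m'Y_t^{C_m}$ for $c'u_t$ gives $\limsup_m\tr M(C_m)\le\alpha/2$, a contradiction.
\end{proof}

We next construct noise covariances that are comparable, in every direction, to the error they leave. Put $\eta=\phi/(4d)$.

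\begin{lemma}\label{lem:chain}
For each $s\in(0,1/2]$ there is a positive definite $C_0\preceq2sI_d$ with the following property. For each $\lambda\in(0,1/\eta)$ the recursion
\begin{align}
C_{j+1}=C_j+\Delta_j,\qquad \Delta_j=\lambda\big(M(C_j)-\eta C_j\big), \label{eq:rec}
\end{align}
has $\Delta_j\succeq0$ for all $j$, and there is an index $m$ with $c(\eta)I_d\preceq C_m\preceq I_d$.
\end{lemma}

\begin{proof}
Let $\epsilon=\min\{s,c(s\phi)/4\}$ and
\[
F(C)=\epsilon I+M(C)\big(4\eta I+M(C)/s\big)^{-1}.
\]
Matrix inversion reverses $\preceq$, so $F$ is increasing. Also $\epsilon I\preceq F(C)\preceq2sI$. The iterates of $F$ started at $2sI$ therefore decrease to a positive definite limit. Hence some iterate $C_0$ satisfies $F(C_0)\preceq C_0\preceq2F(C_0)$. With $M_0=M(C_0)$, Lemma \ref{lem:basic}(ii) gives
\[
2\phi\le\tr(C_0^{-1}M_0)\le\tr\big(F(C_0)^{-1}M_0\big)\le4d\eta+s^{-1}\tr M_0 .
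\]
Thus $\tr M_0\ge s\phi$, and $C_0\succeq4\epsilon I$ by Lemma \ref{lem:basic}(iv). It follows that
\[
C_0\preceq2\epsilon I+M_0/(2\eta)\preceq C_0/2+M_0/(2\eta),
\]
that is, $M_0\succeq\eta C_0$.

If $M(C_j)\succeq\eta C_j$, then $C_{j+1}\succeq C_j$ and
\begin{align}
\eta C_{j+1}=(1-\lambda\eta)\eta C_j+\lambda\eta M(C_j)\preceq M(C_j)\preceq M(C_{j+1}). \label{eq:good}
\end{align}
By induction all $\Delta_j$ are positive semidefinite. As long as $C_j\preceq I$, we have $\tr(C_j^{-1}\Delta_j)\ge\lambda(2\phi-d\eta)\ge\lambda\phi$, so $\det C_{j+1}\ge(1+\lambda\phi)\det C_j$. There is thus a last $m$ with $C_m\preceq I$. By \eqref{eq:good}, $\tr M(C_m)\ge\eta\mu_1(C_{m+1})>\eta$, and Lemma \ref{lem:basic}(iv) completes the proof.
\end{proof}

Let $\varphi_S$ denote the $N(0,S)$ law, or its density when it has one. For positive definite $S$, add an independent $N(0,S)$ vector to $u_0$. Let $p_S=p_S(w\mid\zeta_0)$ be the conditional density of the sum given $\zeta_0$, and let $D(S)$ be its conditional entropy. Define a Hilbert norm and the conditional Fisher information matrix $J(S)$ by
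\[
\|f\|_S^2=\iint\frac{f(w,\zeta)^2}{p_S(w\mid\zeta)}\,dw\,\mathbb P(\zeta_0\in d\zeta),\qquad v'J(S)v=\|v'\nabla p_S\|_S^2 .
\]
Gradients and convolutions act on $w$. Since $p_{S+S'}=p_S*\varphi_{S'}$, the Cauchy--Schwarz inequality gives
\begin{align}
\|f*\varphi_{S'}\|_{S+S'}\le\|f\|_S,\qquad \|f*g\|_{S+S'}^2\le\|f\|^2_S\int g^2/\varphi_{S'}, \label{eq:cs}
\end{align}
where $S'$ may be singular in the first inequality. In particular $J$ is decreasing. The score $-\nabla\log p_S$ equals $S^{-1}$ times the conditional mean of the added noise, so $J(S)\preceq S^{-1}$. De Bruijn's identity (E5) now yields, for $\Delta\succeq0$,
\begin{align}
\tr\big(J(S+\Delta)\Delta\big)\le2\big[D(S+\Delta)-D(S)\big]\le\tr\big(J(S)\Delta\big). \label{eq:db}
\end{align}
Hence $D$ is increasing and $D(S)-D(S/2)\le d/2$.

\begin{lemma}\label{lem:key}
There are constants $K,A>0$, depending only on $d,\beta,\eta$, such that the chains of Lemma \ref{lem:chain} satisfy
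\[
D(KC_m)-D(KC_0)\le A+O(\lambda).
\]
The constants implied by $O(\cdot)$, here and in the proof, may depend on $C_0$ but not on $\lambda$ or $j$.
\end{lemma}

\begin{proof}
Choose $K>2\beta^2$ so large that $\kappa:=(1-2\beta^2/K)^{-d}-1$ satisfies $8\beta^4\kappa\le\eta^2$. Write
\[
M_j=M(C_j),\quad B_j=C_j^{-1}M_j,\quad J_j=J(KC_j),\quad \mathcal D=D(KC_m)-D(KC_0).
\]
Sums over $j$ run from $0$ to $m-1$. Note that $\|\Delta_j\|\le\lambda\beta^2$ and $\sum\|\Delta_j\|\le d$.

\emph{Step 1: coupling the measurements.} Let $Y^0=Y^{C_0}$, and obtain $Y^{j+1}$ from $Y^j$ by adding independent i.i.d.\ $N(0,\Delta_j)$ noise. The $\sigma$-fields $\A_j=\Ob_{-1}\vee\F_{-1}(Y^j,\dots,Y^m)$ decrease in $j$. Let $\E_j$ be the conditional expectation given $\A_j$. By the chain rule and Lemma \ref{lem:basic}(ii),
\begin{align}
\iota_j:=I(\A_j;o_0\mid\A_{j+1})=\Phi(C_j)-\Phi(C_{j+1}),\qquad\sum\iota_j\le d\beta^2/2. \label{eq:budget}
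\end{align}
Put $G_j=R_0-\sum_lb_lY^j_{-l}$, which is $N(0,\beta^2C_j)$. The increment $\gamma_j=G_{j+1}-G_j$ is $N(0,\beta^2\Delta_j)$. It is $\A_j$-measurable, and it is independent of the shocks and $Y^j$. The error $U_j=G_j-\E_jG_j=R_0-\E_jR_0$ has covariance $M_j$.

Regress the noise added at step $j$ on the total noise in $Y^{j+1}$, date by date. This shows that $N_j=\gamma_j-\Delta_jC_{j+1}^{-1}G_{j+1}$ is independent of the shocks and $Y^{j+1},\dots,Y^m$. Therefore
\begin{align}
\tilde\gamma_j:=\gamma_j-\E_{j+1}\gamma_j=N_j+\Delta_jC_{j+1}^{-1}U_{j+1},\qquad \E[G_{j+1}\tilde\gamma_j']=B_{j+1}'\Delta_j. \label{eq:reg}
\end{align}
Both $N_j$ and $\tilde\gamma_j$ have covariance at most $\beta^2\Delta_j$.

\emph{Step 2: summing the non-linear remainders.} For $g\in\R^d$ define the function
\[
r_j(g)=p_{(K-\beta^2)C_j}(\cdot-g)-p_{KC_j}+g'\nabla p_{KC_j}.
\]
We measure it in the norm $\|\cdot\|_{KC_j}$ and omit the subscript. Its derivative with respect to $g$ in direction $v$ is
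\[
\partial_vr_j(g)=(v'\nabla p_{KC_j/2})*\big[\varphi_{KC_j/2}-\varphi_{(K/2-\beta^2)C_j}(\cdot-g)\big].
\]
At $g=G_j$, the expected integral of the squared bracket divided by $\varphi_{KC_j/2}$ is a Gaussian integral with value $\kappa$. So \eqref{eq:cs} gives
\begin{align}
\E\|\partial_vr_j(G_j)\|^2\le\kappa\,v'J(KC_j/2)v. \label{eq:der}
\end{align}

Averaging $r_{j+1}(G_j+\gamma_j)$ over $\gamma_j$ gives $\bar r_j:=r_j(G_j)*\varphi_{K\Delta_j}$, because
\[
(K-\beta^2)C_{j+1}+\beta^2\Delta_j=(K-\beta^2)C_j+K\Delta_j .
\]
Apply the Gaussian Poincar\'e inequality in $\gamma_j$ for each $(w,\zeta)$ and integrate. With \eqref{eq:der} this gives
\[
\omega_j:=\E\|r_{j+1}(G_{j+1})-\bar r_j\|^2\le\beta^2\kappa\tr\big(J(KC_{j+1}/2)\Delta_j\big).
\]
Put $\theta_j=\E\|\E_jr_j(G_j)\|^2$. Since $\E r_0(G_0)=0$, the same argument gives
\[
\theta_0\le\beta^2\kappa\tr\big(J(KC_0/2)C_0\big)\le2d\beta^2\kappa/K .
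\]

The noise added after $Y^j$ is independent of the shocks and $Y^j$. Hence $\E_j\bar r_j$ is measurable with respect to $\Ob_{-1}\vee\F_{-1}(Y^j)$. It is thus orthogonal to $r_{j+1}(G_{j+1})-\bar r_j$, and so also to the image of this difference under $\E_j$. By \eqref{eq:cs}, $\E\|\E_j\bar r_j\|^2\le\theta_j$. Therefore
\[
\nu_j:=\E\|(\E_j-\E_{j+1})r_{j+1}(G_{j+1})\|^2=\E\|\E_jr_{j+1}(G_{j+1})\|^2-\theta_{j+1}\le\theta_j+\omega_j-\theta_{j+1}.
\]
The $\theta_j$ telescope. By \eqref{eq:db},
\begin{align}
\sum\nu_j\le\frac{4\beta^2\kappa}{K}\Big[\frac d2+D(KC_m/2)-D(KC_0/2)\Big]\le\frac{4\beta^2\kappa}{K}(\mathcal D+d). \label{eq:nu}
\end{align}

\emph{Step 3: the information gained in one step.} Fix $j$. Let $W=u_0+G_{j+1}+Z$, where $Z\sim N(0,(K-\beta^2)C_{j+1})$ is independent of everything else. The pair $(W,\zeta_0)$ is determined by $o_0$, $\A_{j+1}$ and $Z$, so
\[
I(\gamma_j;W,\zeta_0\mid\A_{j+1})\le\iota_j .
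\]
Given $\zeta_0$, the density of $W$ is $p:=p_{KC_{j+1}}$. Put
\[
\rho=-\nabla\log p(W\mid\zeta_0),\qquad \tau=\tilde\gamma_j'B_{j+1}\rho,\qquad t_j=\tr(J_{j+1}B_{j+1}'\Delta_jB_{j+1}).
\]

The vector $(u_0,\zeta_0)$ is independent of all shocks and measurements dated before $0$. Given these and $\zeta_0$, the density of $W$ is therefore $p-G_{j+1}'\nabla p+r_{j+1}(G_{j+1})$. Hence
\[
\E\tau=\E\big[\tilde\gamma_j'B_{j+1}J_{j+1}G_{j+1}\big]-\E\big\langle\tilde\gamma_j'B_{j+1}\nabla p,\ r_{j+1}(G_{j+1})\big\rangle .
\]
The first term is $t_j$ by \eqref{eq:reg}. In the second we may apply $\E_j-\E_{j+1}$ to $r_{j+1}(G_{j+1})$, since $\tilde\gamma_j$ is $\A_j$-measurable and $\E_{j+1}\tilde\gamma_j=0$. As $\E\|\tilde\gamma_j'B_{j+1}\nabla p\|^2\le\beta^2t_j$, we obtain
\begin{align}
\E\tau\ge t_j-\beta\sqrt{t_j\nu_j}. \label{eq:low}
\end{align}

Let $\tau^*$ be obtained from $\tau$ by redrawing $(W,\zeta_0)$ from its conditional law given $\A_{j+1}$, conditionally independently of all other variables. Then $\E\tau^*=0$. Before and after redrawing, $N_j$ is independent of the score. The fourth moments of $U_{j+1}$ and of the score are $O(1)$, by Jensen's inequality applied to the underlying Gaussian vectors. By \eqref{eq:reg}, both $\E\tau^2$ and $\E(\tau^*)^2$ are at most $2\beta^2t_j+O(\|\Delta_j\|^2)$.

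Consider the joint law of $\gamma_j$, $(W,\zeta_0)$ and the variables generating $\A_{j+1}$. Its relative entropy with respect to the redrawn law is $I(\gamma_j;W,\zeta_0\mid\A_{j+1})$. So (E4) gives
\[
(\E\tau)^2\le\iota_j\big(8\beta^2t_j+O(\|\Delta_j\|^2)\big).
\]
Combine this with \eqref{eq:low} and use $\sqrt{ab}\le a/4+b$ twice. The result is
\begin{align}
t_j\le2\beta^2\nu_j+16\beta^2\iota_j+O(\|\Delta_j\|^2). \label{eq:tj}
\end{align}

\emph{Step 4: summing over the chain.} The sequences $J_j$, $M_j$ and $C_j^{-1}$, $j\le m$, are monotone and bounded, so their total variations are $O(1)$. Replacing $J_{j+1},B_{j+1}$ by $J_j,B_j$ in $t_j$ thus changes $\sum t_j$ by $O(\lambda)$. With $P=C_j^{-1/2}M_jC_j^{-1/2}\succeq\eta I$, the recursion \eqref{eq:rec} gives
\[
B_j'\Delta_jB_j=\lambda C_j^{1/2}P^2(P-\eta I)C_j^{1/2}\succeq\eta^2\Delta_j .
\]
By \eqref{eq:db}, $\sum t_j\ge2\eta^2\mathcal D/K-O(\lambda)$. Now sum \eqref{eq:tj} and insert \eqref{eq:budget} and \eqref{eq:nu}:
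\[
2\eta^2\mathcal D\le8\beta^4\kappa(\mathcal D+d)+8dK\beta^4+O(\lambda).
\]
Since $8\beta^4\kappa\le\eta^2$, the lemma holds with $A=d+8dK\beta^4/\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
As $C_m\succeq c(\eta)I$, we have $D(KC_m)\ge D_*:=\frac d2\log(2\pi eKc(\eta))$. Fix $s$, and with it $C_0$, and let $\lambda\to0$ in Lemma \ref{lem:key}. Then
\[
D(2KsI)\ge D(KC_0)\ge D_*-A .
\]
The right-hand side does not depend on $s$. Letting $s\to0$ and using (E3) gives $h(u_0\mid\zeta_0)\ge D_*-A$. So $E$ is a non-zero smooth subspace, contrary to $V=\{0\}$.
\end{proof}

\subsection{The Criterion for the Observed Panel}

\begin{theorem}\label{thm:main}
Suppose A\ref{A:model} and A\ref{A:impact} hold, and let $\psi=\sum_{s\le0}a_s'\varepsilon_s$ with $\sum|a_s|^2<\infty$.
\begin{itemize}
\item[(i)] $\varepsilon_t^{V^\perp}$ is $\F_t(y)$-measurable for every $t$.
\item[(ii)] If $\sum a_s'\delta_s=0$ for every silent path with values in $V$, then $\psi\in\HH_0(y)\vee\HH_0(\varepsilon^{V^\perp})$, and so $\psi$ is $\F_0(y)$-measurable.
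\item[(iii)] If A\ref{A:floor} also holds and $\psi$ is $\F_0(y)$-measurable, then $\sum a_s'\delta_s=0$ for every silent path with values in $V$.
\end{itemize}
\end{theorem}

The assumptions are invariant under time shifts, so date $0$ may be replaced by any other date.

\begin{proof}[Proof of (i) and (ii)]
Lemma \ref{lem:wn} gives $\Theta(L)\varepsilon_t\in\HH_t(y)$ with $\Theta$ all-pass and $\det\Theta(0)\ne0$. The adjugate of $\Theta$ is a bounded causal filter. Hence
\[
\det\Theta(L)\,\varepsilon_t=\adj\Theta(L)\,\Theta(L)\varepsilon_t
\]
has coordinates in $\HH_t(y)$. So does $b(L)\varepsilon_t^{V^\perp}$, where $b=\det\Theta/\det\Theta(0)$. By Lemma \ref{lem:V}, Theorem \ref{thm:scalar} applies to $\varepsilon^{V^\perp}$. This proves (i).

Write $\psi=\psi^V+\psi^\perp$ with $\psi^V\in\HH_0(\varepsilon^V)$ and $\psi^\perp\in\HH_0(\varepsilon^{V^\perp})$. Under the hypothesis of (ii), Lemma \ref{lem:dual} with $E=V$ provides weights $c^m$ for $\psi^V$. By \eqref{eq:idio},
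\[
\sum_{i,s}c^m_{is}\big(y_{is}-k_i(L)\varepsilon_s^{V^\perp}\big)\to\psi^V ,
\]
which proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
We may assume $V\ne\{0\}$. Put
\[
v_t=\varepsilon_t^V,\qquad \Z=\sigma(\varepsilon_t^{V^\perp}:t\in\mathbb Z),\qquad X_{it}=k_i(L)v_t+e_{it}.
\]
The numbers $h_0=h(v_0\mid\varepsilon_0^{V^\perp})$ and $h_e=h(e_{10})$ are finite. Let $\mathbb L_t=\HH_t(X)\cap\HH(v)$. Let $\mathbb M_t$ consist of the elements of $\HH_t(v)$ that are measurable with respect to $\Z\vee\F_t(X)$. Then $\mathbb L_t\subset\mathbb M_t$.

It suffices to prove $\mathbb L_0=\mathbb M_0$. Indeed, $\psi^V$ is measurable with respect to $\Z\vee\F_0(X)\vee\sigma(\xi^*)$. As $\xi^*$ is independent of $(\varepsilon,e)$, it follows that $\psi^V\in\mathbb M_0$. If $\psi^V\in\mathbb L_0$, it is a limit of finite sums $\sum c^m_{is}X_{is}$. Projecting onto $\HH(e)$ shows that $\sum(c^m_{is})^2\to0$, and Lemma \ref{lem:dual} gives the claim.

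The panel $X$, with shocks $v$, satisfies A\ref{A:model} and A\ref{A:impact}. By Lemma \ref{lem:wn}, $\mathbb L_t=\HH_t(w)$ and $\mathbb M_t=\HH_t(\tilde w)$, where $w=\Theta(L)v$ and $\tilde w=\tilde\Theta(L)v$ for all-pass filters that are invertible at $0$. Write $w_t=\sum_{l\ge0}\Psi_l\tilde w_{t-l}$. Then $\sum\Psi_l\Psi_l'=I$, and $\Psi_0$ is invertible because $\Theta(0)=\Psi_0\tilde\Theta(0)$. If $|\det\Psi_0|\ge1$, all other $\Psi_l$ vanish and $\mathbb L_0=\mathbb M_0$. We now prove this inequality.

For a finite set $S\subset\mathbb N$ let $X^S=(X_i)_{i\in S}$ and $\Pa_S=\Z\vee\F_{-1}(w,X^S)$. Lemma \ref{lem:rate} in the appendix and the chain rule give
\begin{align}
\ell(S):=h_0-h(w_0\mid\Pa_S)=h(X_0^S\mid w_0,\Pa_S)-|S|h_e . \label{eq:ell}
\end{align}
Define $\tilde\Pa_S$ and $\tilde\ell(S)$ in the same way from $\tilde w$.

First we show that remote parts of the cross-section contribute little. By (E1), the right-hand side of \eqref{eq:ell} is at most its value in the Gaussian model with the same second moments and trivial $\Z$. Identity \eqref{eq:ell} holds in that model too. So for $S\subset\{N+1,N+2,\dots\}$,
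\begin{align}
\ell(S)\le\ell_N:=-\tfrac12\log\det\Var\big[w_0-\proj(w_0\mid\mathbb T_N)\big], \label{eq:tail}
\end{align}
where $\mathbb T_N=\HH_{-1}(w)\vee\HH_{-1}(X_i:i>N)$. The spaces $\mathbb T_N$ decrease. Their intersection lies in $\HH_{-1}(X)$ and is orthogonal to every $e_{is}$. It is therefore contained in $\mathbb L_{-1}$, which is orthogonal to $w_0$. Hence $\ell_N\to0$.

Write $[n]=\{1,\dots,n\}$. As $n\to\infty$, both $\Pa_{[n]}$ and $\tilde\Pa_{[n]}$ increase to $\Pa=\Z\vee\F_{-1}(X)$. The difference $w_0-\Psi_0\tilde w_0$ is $\Pa$-measurable. Conditioning further on all past shocks shows that $h(\tilde w_0\mid\Pa)\ge h_0+\log|\det\tilde\Theta(0)|>-\infty$. The first expression in \eqref{eq:ell} and (E2) now give
\begin{align}
\ell([n])-\tilde\ell([n])\to h(\tilde w_0\mid\Pa)-h(w_0\mid\Pa)=-\log|\det\Psi_0|. \label{eq:lim}
\end{align}

In the second expression, split $[n]$ into $[N]$ and $S=[n]\setminus[N]$. The new errors $(e_{i0})_{i\in S}$ guarantee $h(X_0^S\mid X_0^{[N]},\tilde w_0,\tilde\Pa_{[n]})\ge|S|h_e$. Together with \eqref{eq:tail} this gives
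\[
\ell([n])-\tilde\ell([n])\le h(X_0^{[N]}\mid w_0,\Pa_{[n]})-h(X_0^{[N]}\mid\tilde w_0,\tilde\Pa_{[n]})+\ell_N .
\]
Both conditioning $\sigma$-fields increase to $\sigma(w_0)\vee\Pa=\sigma(\tilde w_0)\vee\Pa$. The two entropies thus have the same limit, which is at least $Nh_e$. By \eqref{eq:lim}, $-\log|\det\Psi_0|\le\ell_N$ for every $N$. Hence $|\det\Psi_0|\ge1$.
\end{proof}

\subsection{Consequences}

The two extreme values of $V$ characterise two properties of the shock law.

\begin{corollary}\label{cor:ext}
Fix the law of $\varepsilon_0$ and consider all models with this shock law that satisfy A\ref{A:model}--A\ref{A:floor}.
\begin{itemize}
\item[(i)] The common component is recoverable in all of them if and only if $V=\{0\}$. The same holds for the shocks.
\item[(ii)] Recoverability and linear one-sidedness of the elements of $\HH_0(\varepsilon)$ agree in all of them if and only if $h(\varepsilon_0)>-\infty$.
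\end{itemize}
\end{corollary}

\begin{proof}
The condition $h(\varepsilon_0)>-\infty$ means $V=\R^q$, so both ``if'' statements follow from Theorem \ref{thm:main}. For the converses use \eqref{eq:example}, where the first $q$ common components are the shocks. If $0\ne v\in V$, the silent path $3^sv$ shows that $v'\varepsilon_0$ is not recoverable. If $0\ne v\in V^\perp$, then $v'\varepsilon_0$ is recoverable. Were it in $\HH_0(y)$, projecting onto $\HH(\xi)$ would force the approximating weights to zero. This contradicts Lemma \ref{lem:dual} with $E=\R^q$.
\end{proof}

For instance, under A\ref{A:model} and A\ref{A:impact} every panel with the linear and quadratic responses \eqref{eq:parabola} reveals $u_t$ in real time. The criterion also contains the invertibility problem for finitely many series.

\begin{corollary}\label{cor:varma}
Let $(\varepsilon_t)$ be as in A\ref{A:model} and let $x_t=k(L)\varepsilon_t$, where $k$ is a real causal square summable $n\times q$ filter and $k(0)$ has rank $q$. Then $\F_t(x)=\F_t(\varepsilon)$ if and only if no non-zero square summable sequence $(\delta_s)_{s\le0}$ in $V$ satisfies $k(L)\delta_s=0$ for all $s\le0$. If $k$ is rational, this is equivalent to
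\begin{align}
k(z)v\ne0\qquad\text{for all }|z|<1\text{ and all non-zero $v$ in the complex span of }V. \label{eq:zero}
\end{align}
\end{corollary}

\begin{proof}
Build a panel by repeating the rows of $k$ periodically and adding independent standard normal errors $e_{it}$. It satisfies A\ref{A:model}--A\ref{A:floor}, and its silent paths are those annihilated by $k(L)$. Averaging gives $\F_t(y)=\F_t(x)\vee\F_t(e)$, and $e$ is independent of the shocks. The first claim now follows from Theorem \ref{thm:main}.

Let $k$ be rational. If $k(z)v=0$ with $z,v$ as in \eqref{eq:zero}, then $z\ne0$, and the real or imaginary part of $(z^{-s}v)_{s\le0}$ is a non-zero annihilated path. Conversely, assume \eqref{eq:zero} and $V\ne\{0\}$. Clear denominators by a polynomial without zeros in the closed disc, and restrict the resulting matrix to $V$. By Cramer's rule, each maximal minor of this matrix annihilates any annihilated path $\delta$ in $V$. So does the greatest common divisor of the minors, which has no zero in the open disc. Thus $\delta$ is a combination of sequences $s^lz^{-s}$ with $|z|\ge1$. Being square summable, it vanishes.
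\end{proof}

For the shocks \eqref{eq:cyl}, the filter $\diag(1-3L,1-3L,1)$ permits recovery and $\diag(1,1,1-3L)$ does not. More generally, whenever $h(\varepsilon_0)=-\infty$ the restriction of a square filter to $V$ is tall. Condition \eqref{eq:zero} is then the zero-free condition whose genericity is studied by \citet{ad}.

\begin{remark}
Suppose that $\varepsilon_t$ is recoverable for all $t$ and that $(\xi_{it})$ is independent of the shocks. Then $\F_t(y)=\F_t(\varepsilon)\vee\F_t(\xi)$, and the optimal forecast at horizon $r\ge1$ is
\[
\E\big(y_{i,t+r}\mid\F_t(y)\big)=\sum_{l\ge r}K_i(l)\varepsilon_{t+r-l}+\E\big(\xi_{i,t+r}\mid\F_t(\xi)\big).
\]
The observer then forecasts as well as an agent who also sees the shocks.
\end{remark}

\begin{remark}
Assumption A\ref{A:impact} cannot be replaced by divergence of the spectral eigenvalues alone. Take $q=1$, $y_{1t}=\varepsilon_t+e_{1t}$ and $y_{it}=\varepsilon_{t-1}+e_{it}$ for $i\ge2$. The current shock is seen only once, with Gaussian error. It is not recoverable whatever its law.
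\end{remark}

\section{Conclusion}\label{sec:concl}

Under A\ref{A:model}--A\ref{A:floor}, the joint law of the shocks enters the one-sidedness problem only through the subspace $V$. Non-linear use of the data recovers the part of the shocks orthogonal to $V$. Once that part is known, linear filters recover every linear function of the shocks that can be recovered at all. These are population results about exact recovery. They provide no estimator or rate, and $V$ is not continuous in the law of the shocks. Our proofs also leave open the case of serially dependent shocks.

\appendix
\section{Background: Entropy of Stationary Processes}

Let $X$ be a square integrable random vector. Then $h(X\mid\A)$ equals $-\E\log\varphi_I(X)$ minus the expected relative entropy of the conditional law of $X$ with respect to $N(0,I)$. We use the following standard facts; see \citet{gray} and \citet{dct}.
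\begin{itemize}
\item[(E1)] Entropy and mutual information obey the chain rule, and mutual information obeys the data processing inequality. Conditioning does not increase entropy. The Gaussian law maximises entropy for a given covariance. For an invertible matrix $T$ and $\A$-measurable $a$, we have $h(TX+a\mid\A)=h(X\mid\A)+\log|\det T|$. If $h(X\mid\A)$ is finite, then $I(X;\mathcal B\mid\A)=h(X\mid\A)-h(X\mid\A\vee\mathcal B)$.
\item[(E2)] If $\mathcal B_n$ increases to $\mathcal B$, then $h(X\mid\mathcal B_n)\downarrow h(X\mid\mathcal B)$ and $I(X;\mathcal B_n\mid\A)\uparrow I(X;\mathcal B\mid\A)$.
\item[(E3)] If $X_n\to X$ in mean square, then $\limsup_nh(X_n\mid\A)\le h(X\mid\A)$. This is lower semicontinuity of relative entropy.
\item[(E4)] If $P$ has relative entropy $\iota$ with respect to $Q$, then $(\E_P\tau-\E_Q\tau)^2\le2\iota(\E_P\tau^2+\E_Q\tau^2)$. This follows from Cauchy--Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\iota$.
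\item[(E5)] For $S$ positive definite and $\Delta\succeq0$, de Bruijn's identity, averaged over $\zeta_0$, reads
\[
D(S+\Delta)-D(S)=\tfrac12\int_0^1\tr\big(J(S+r\Delta)\Delta\big)\,dr .
\]
\end{itemize}

We finally prove the conditional form of Shannon's formula used in \eqref{eq:ell}.

\begin{lemma}\label{lem:rate}
In the setting of the proof of Theorem \ref{thm:main}(iii), let $w=\Theta(L)v$ for any all-pass filter $\Theta$, and let $S\subset\mathbb N$ be finite. Then
\[
h\big(w_0,X_0^S\mid\Z\vee\F_{-1}(w,X^S)\big)=h_0+|S|h_e .
\]
\end{lemma}

\begin{proof}
Work on the path space of $(\varepsilon,e)$, where the shift preserves both the measure and $\Z$. For a stationary square integrable process $x$ on this space, the chain rule and (E2) give
\[
\bar h(x):=h\big(x_0\mid\Z\vee\F_{-1}(x)\big)=\lim_NN^{-1}h(x_{1:N}\mid\Z).
\]

Let $\tilde x$ be a second such process. Suppose there are matrices $O_N$ with $|\det O_N|=1$ and $\E|\tilde x_{1:N}-O_Nx_{1:N}|^2=o(N)$. We claim that $\bar h(x)\le\bar h(\tilde x)$. Fix $r$ and a real number $\alpha>h(\tilde x_{1:r}\mid\Z)$. There is a constant $c$ with
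\[
h(\tilde x_{1:r}+g\mid\Z)\le\alpha+c\,\E|g|^2
\]
for all square integrable $g$: use (E3) for small $g$ and the Gaussian bound otherwise. For $N$ a multiple of $r$, split $O_Nx_{1:N}$ into blocks of $r$ dates. Subadditivity and stationarity give
\[
h(x_{1:N}\mid\Z)=h(O_Nx_{1:N}\mid\Z)\le N\alpha/r+o(N).
\]
Divide by $N$ and let $N\to\infty$. Then let $\alpha$ decrease and $r\to\infty$. This proves the claim.

Let $T_N$ be the $N\times N$ block Toeplitz section of $\Theta$. It is a contraction, and $\E|w_{1:N}-T_Nv_{1:N}|^2=o(N)$ by square summability. Its singular values $s_i$ therefore satisfy $\sum(1-s_i)^2\le\sum(1-s_i^2)=o(N)$. An orthogonal polar factor $O_N$ of $T_N$ thus has $\E|w_{1:N}-O_Nv_{1:N}|^2=o(N)$. Applying the claim with $O_N$ and with $O_N'$ gives $\bar h(w)=\bar h(v)=h_0$.

Since $\HH(w)=\HH(v)$, we can write $X_t^S=f(L)w_t+e_t^S$ with a two-sided square summable filter $f$. Truncating $f$ to the dates $1,\dots,N$ causes a total mean squared error $o(N)$. The truncation gives block triangular maps of determinant one between $(w,e^S)$ and $(w,X^S)$, in both directions. By the claim and the independence of $e$ from the shocks,
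\[
\bar h(w,X^S)=\bar h(w,e^S)=h_0+|S|h_e. \qedhere
\]
\end{proof}

\end{document}
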